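# THE PRICE OF ADAPTATION IN CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random sample of size $n$ is to be assigned to one of $m$ distinct distributions on an infinite standard Borel space. The distributions are completely unknown, but training observations can be drawn from each. A procedure is adaptive if, for every fixed choice of the distributions, its error probability has the same exponential rate as that of the Bayes rule which knows them.

If training observations may be ordered after the sample is seen, an adaptive procedure exists whose expected training size is $n+o(1)$. Every adaptive procedure needs $n-o(n)$, whatever the true distributions. For mutually absolutely continuous distributions with a weak smoothness property, the error probability of our procedure is asymptotic to the Bayes error itself.

If training precedes the sample, no multiple of $n$ is enough. Among problems whose Bayes exponent is at most a fixed $c$, the smallest worst-case relative loss of exponent with $\lambda n$ training observations is
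$$\frac{\log\log\lambda+1+\log[(e^c-1)/c]+o(1)}{\log\lambda},\qquad\lambda\to\infty .$$
Overall maximum likelihood on grouped data attains this expansion.

Key words: Adaptive procedures, Chernoff information, training samples, sequential sampling, maximum likelihood procedures.

## 1. INTRODUCTION

Let $P=(P_1,\dots,P_m)$, $m\ge2$, be distinct distributions on an infinite standard Borel space $\mathcal X$, with fixed positive prior probabilities $\pi_1,\dots,\pi_m$. A random sample $\underline x=(x_1,\dots,x_n)$ is drawn from one of them, and its origin is to be identified. For distributions $F,G$ with densities $f,g$ put
$$\rho_t(F,G)=\int f^{1-t}g^t,\qquad C(F,G)=\sup_{0<t<1}[-\log\rho_t(F,G)].$$
When $P$ is known, the Bayes error probability $P_e^*(P)$ satisfies
$$-n^{-1}\log P_e^*(P)\to C(P)=\min_{i\ne j}C(P_i,P_j)\tag{1.1}$$
(Chernoff 1952, Krafft and Puri 1974).

Following Stein (1956), Rukhin (1982, 1983) asked when one procedure attains (1.1) for all $P$ in a given family. For finite families he answered with an explicit pairwise condition; see also Liese and Miescke (1999). The condition is restrictive. It fails, for instance, whenever the same distribution occurs under two different labels. In such cases information about the nuisance parameter $P$ has to be acquired. We determine how much is needed when $P$ is unrestricted.

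Suppose that for each $j$ there is a stream of independent training observations from $P_j$. The streams are independent of each other and of $\underline x$. A procedure reads $N$ training observations in all and then makes a decision $\delta$. It may choose the streams and the stopping time sequentially and with randomization. In general these choices may depend on $\underline x$, and we say that training is *on demand*. If they do not, training is *in advance*.

Let $P_e(P)$ be the error probability, averaged over the prior, and let
$$e(P)=\liminf_{n\to\infty}[-n^{-1}\log P_e(P)].$$
Always $P_e(P)\ge P_e^*(P)$. A procedure is *adaptive* if $e(P)=C(P)$ for all $P$.

We prove that on demand the price of adaptation is exactly one training observation per observation classified. It depends neither on $P$ nor on $m$. At the same price one has $P_e(P)/P_e^*(P)\to1$ for mutually absolutely continuous distributions satisfying the weak smoothness condition (2.4) below.

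In advance, the price per observation is infinite. Attaining the fraction $1-\varepsilon$ of $C(P)$ for all $P$ with $C(P)\le c$ costs $(1/\varepsilon)^{(1+o(1))/\varepsilon}$ training observations per observation classified. If the single number $C(P)$ is known and finite, $O(\varepsilon^{-2})$ suffice.

Error exponents with training samples on finite alphabets were studied by Ziv (1988), Gutman (1989), and Merhav and Ziv (1991). Feder and Merhav (2002) proposed, as a measure of performance, the largest fraction of the Bayes exponent attainable at all parameter values, and expressed it as a variational problem. Theorem 4 evaluates this fraction for large $\lambda$, independently of the sample space. Bell and Kochman (2020) and Boroumand and Guillén i Fàbregas (2024) treat training when one hypothesis is known.

Sequential versions appear in Haghifam, Tan and Khisti (2021) and in Li and Wang (2025). The latter is the closest predecessor of Theorem 1. It gives variational formulas for two classes on a finite alphabet, and covers a fixed sample with sequential training. What is added here is the exact price at every $P$, the unrestricted model, and the attainment of the Bayes error itself. The device of guessing, confirming, and continuing only when confirmation fails is well established; see Yamamoto and Itoh (1979). The two-sample exponent in our confirmation step is also known (Zhu et al. 2021).

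Section 2 contains the theorems, Section 3 discusses them, and Section 4 gives examples. Four lemmas are proved in the Appendix.

## 2. THE TRAINING NEEDED FOR ADAPTATION

Write $K(F,G)=E_F\log(dF/dG)$ and $H^2(F,G)=\int(\sqrt f-\sqrt g)^2$. By Jensen's inequality, for any $Q$,
$$H^2(F,G)\le K(F,G),\qquad C(F,G)\le\max[K(Q,F),K(Q,G)].\tag{2.1}$$
The function $\psi(t)=-\log\rho_t(F,G)$ is concave and nonnegative, so on $(0,1)$
$$\psi(t)/t\ \text{ is nonincreasing},\qquad\psi(t)/(1-t)\ \text{ is nondecreasing}.\tag{2.2}$$

If $F\ne G$ are mutually absolutely continuous, $\psi$ attains its maximum at an interior point $t$. We call the distribution $Q$ with density $f^{1-t}g^t/\rho_t(F,G)$ their *Chernoff distribution*. Under $Q$ the variable $\log(g/f)$ has mean zero, positive variance and all moments. Also $K(Q,F)=K(Q,G)=C(F,G)$.

We write $\Pr_{Q,P}$ for probability when $\underline x$ is drawn from $Q$ and the training streams from $P$. Fix nested partitions $\mathcal A_k$ of $\mathcal X$, with at most $2^k$ cells, which generate the $\sigma$-field. Put $\mu=\sum_jP_j$, $f_i=dP_i/d\mu$, and $f_{ik}=P_i(A)/\mu(A)$ on each cell $A\in\mathcal A_k$ of positive measure. The martingale convergence theorem gives
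$$\int|f_i-f_{ik}|\,d\mu\to0.\tag{2.3}$$
Call $P$ *regular* if its components are mutually absolutely continuous and, for some $\beta>0$,
$$\max_i\int|f_i-f_{ik}|\,d\mu=O(2^{-\beta k}).\tag{2.4}$$

Identify $\mathcal X$ with a Borel subset of the line, so that the Kolmogorov distance is defined. For large $n$, the procedure $\delta_a$ is as follows.

1. Draw $\lfloor\sqrt n\rfloor$ observations from every class. Let $J$ be a class whose empirical distribution is nearest, in Kolmogorov distance, to that of $\underline x$.

2. Draw $n'=n-m\lfloor\sqrt n\rfloor$ further observations from class $J$. If their empirical distribution is within $n^{-1/4}$ of that of $x_1,\dots,x_{n'}$, stop and decide $J$.

3. Otherwise let $k=\lceil(\log n)^2\rceil$ and $\sigma=\exp[-(\log n)^{3/2}]$. Draw $8^k$ fresh observations from every class, with empirical distributions $T_i$. On $A\in\mathcal A_k$ put $\hat f_i=T_i(A)/\sum_jT_j(A)$, or $\hat f_i=1/m$ if the denominator vanishes. With $g_i=\hat f_i+\sigma$, choose $i$ to maximize $\pi_i\prod_{r=1}^ng_i(x_r)$.

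**Theorem 1.** The procedure $\delta_a$ is adaptive. For every $P$ and every true class, $EN=n+o(1)$. If $P$ is regular, then $P_e(P)/P_e^*(P)\to1$.

*Proof.* Let $i$ be the true class. The empirical distribution of $r$ observations is farther than $u$ from the true one with probability at most $2e^{-2ru^2}$ (Massart 1990). Since the $P_j$ are distinct, stage 3 is reached with probability $O(e^{-a\sqrt n})$ for some $a=a(P)>0$. The first two stages use exactly $n$ observations, and the third uses $\exp[O((\log n)^2)]$. Hence $EN=n+o(1)$.

Consider a decision $j\ne i$ at stage 2. Let $y_1,\dots,y_{n'}$ be the observations which that stage would read from stream $j$. Let $h$ be a step function on the line with total variation $V$. Acceptance implies
$$\Big|\sum_{r\le n'}[h(x_r)-h(y_r)]\Big|\le Vn^{3/4}.$$
By Markov's inequality its probability is at most
$$e^{Vn^{3/4}}\big[E_{P_i}e^h\,E_{P_j}e^{-h}\big]^{n'}.$$
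For $h=\frac12\log[(f_j+b)/(f_i+b)]$, $b>0$, each expectation is at most $\int[(f_i+b)(f_j+b)]^{1/2}d\mu$. This $h$ is a limit in $L^1(\mu)$ of uniformly bounded step functions. Letting $b\to0$, we see that the exponent of a wrong acceptance is at least
$$-2\log\rho_{1/2}(P_i,P_j)\ge C(P_i,P_j).\tag{2.5}$$
The inequality holds because (2.2) gives $\psi(t)\le2\max(t,1-t)\,\psi(1/2)$. It is strict for a mutually absolutely continuous pair, since the maximizing $t$ is then interior.

The probability of an error at stage 3 is at most the error probability of that stage used alone. By Lemma 2 this has exponent $C(P)$, and it is $(1+o(1))P_e^*(P)$ for regular $P$. Together with (1.1) and (2.5), this proves the theorem. ∎

The next result shows that there is no $P$ at which a positive fraction of this training could be saved.

**Theorem 2.** Let $0<\xi\le1$, and suppose that a procedure satisfies $e(R)\ge\xi C(R)$ for all $R$. Then for every $P$, every $i$ and every $0<\lambda<\xi$,
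$$\Pr\nolimits_{P_i,P}(N\le\lambda n)\to0.$$
In particular, every adaptive procedure has $\liminf EN/n\ge1$ at every $P$.

*Proof.* Fix $l\ne i$. Choose $0<\eta<1/2$ so small that
$$\log2+\lambda\log(1/\eta)<\xi\log[1/(2\eta)].\tag{2.6}$$
Choose first $t>0$ and then $\zeta>0$ so small that $\eta^{1-t}+\zeta^t\le2\eta$. As $\mathcal X$ is infinite, there are distinct points $z_j$, $j\ne l$, which have mass at most $\zeta$ under every component of $P$. Let $U_j$ be the point mass at $z_j$, and define
$$R_l=(P_l+P_i)/2,\qquad R_j=\eta P_j+(1-\eta)U_j\quad(j\ne l).$$

Let $j\ne l$ and $h\ne j$. Hölder's inequality on $\{z_j\}$ and on its complement gives $\rho_t(R_j,R_h)\le\zeta^t+\eta^{1-t}$. Thus $C(R)\ge\log[1/(2\eta)]$.

On the other hand, $K(P_i,R_l)\le\log2$, and $K(P_j,R_j)\le\log(1/\eta)$ for all $j$. By (2.6) and Lemma 1,
$$\Pr\nolimits_{P_i,P}(\delta\ne l,\ N\le\lambda n)\to0.$$
Finally $\Pr_{P_i,P}(\delta=l)\to0$, because $e(P)>0$. ∎

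**Corollary.** With training on demand and $\limsup EN/n\le\lambda$, the largest fraction of $C(P)$ attainable simultaneously for all $P$ is $\min(\lambda,1)$.

For $0<\lambda<1$ this fraction is attained by applying $\delta_a$ to the first $\lfloor\lambda n\rfloor$ observations.

We turn to training in advance. Here the distribution of $N$ under $\Pr_{Q,P}$ does not depend on $Q$.

**Theorem 3.** If an adaptive procedure is trained in advance, then $N/n\to\infty$ in probability at every $P$ with mutually absolutely continuous components.

*Proof.* Relabel so that $C(P_1,P_2)=C(P)=c$. For every $j$ with $C(P_1,P_j)=c$, let $Q_j$ be the Chernoff distribution of this pair and $t_j$ its maximizing parameter. Put $Q=Q_2$ and $M_j=t_jP_1+(1-t_j)Q_j$.

By convexity, every mixture $M$ of $P_1$ and the $M_j$ has $K(M,P_1)<c=K(Q,P_1)$. So $Q$ lies outside the set of these mixtures, which is compact and convex in $L^1(\mu)$. By separation there is a bounded function $g$ with
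$$E_{P_1}g=0,\qquad E_Qg>\max\big[0,\max_jE_{M_j}g\big].$$

For small $h>0$, obtain $R$ from $P$ by replacing $P_1$ with $dR_1=(1+hg)\,dP_1$. For any fixed $\lambda$,
$$K(Q,R_1)+\lambda K(P_1,R_1)=c-hE_Qg+O(h^2).\tag{2.7}$$
For the indices $j$ above,
$$C(R_1,P_j)\ge c-\log E_{Q_j}(1+hg)^{1-t_j}\ge c-hE_{M_j}g .$$
Every other pair in $R$ has Chernoff information at least $c$ when $h$ is small. Hence (2.7) is less than $C(R)$ for small $h$, and Lemma 1 gives $\Pr_{Q,P}(\delta\ne1,\ N\le\lambda n)\to0$.

Interchanging classes 1 and 2 leaves $Q$ unchanged and gives the same conclusion with $\delta\ne2$. Therefore $\Pr_{Q,P}(N\le\lambda n)\to0$. ∎

Fix $0<c<\infty$. Let $\xi(\lambda,c)$ be the supremum of the numbers $\xi$ for which some procedure trained in advance satisfies
$$\limsup_{n\to\infty}EN/n\le\lambda,\qquad e(P)\ge\xi C(P)$$
for all $P$ with $C(P)\le c$.

We shall use the overall maximum likelihood rule $\hat\delta$ on grouped data. Put $\nu=\lfloor\lambda/m\rfloor$ and draw $\nu n$ observations from every class. Group all data by $\mathcal A_k$, now with $k=\lfloor\frac12\log_2n\rfloor$. Let $\hat Q$ and $T_1,\dots,T_m$ be the grouped empirical distributions of $\underline x$ and of the training samples. The rule minimizes
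$$D_j(R)=K(\hat Q,R_j)+\nu\sum_hK(T_h,R_h)$$
over $j$ and over all $m$-tuples $R$ of distributions on the cells. It reports the minimizing $j$. This rule does not depend on $c$.

**Theorem 4.** For fixed $c$ and $m$, put $\kappa=(e^c-1)/c$. As $\lambda\to\infty$,
$$1-\xi(\lambda,c)=\frac{\log\log\lambda+1+\log\kappa+o(1)}{\log\lambda},\tag{2.8}$$
and $\hat\delta$ attains this expansion. Consequently the infimum of the $\lambda$ with $\xi(\lambda,c)\ge1-\varepsilon$ is $(1/\varepsilon)^{(1+o(1))/\varepsilon}$ as $\varepsilon\to0$.

*Proof.* We begin with the performance of $\hat\delta$. Let $i$ be the true class and $\bar P$ the grouped version of $P$. By (2.3), $\rho_t(\bar P_i,\bar P_j)\to\rho_t(P_i,P_j)$ for $0<t<1$, so $\liminf C(\bar P)\ge C(P)$.

The vector $(\hat Q,T_1,\dots,T_m)$ takes at most $(\nu n+1)^{(m+1)\sqrt n}=e^{o(n)}$ values. Each has probability at most $e^{-nI}$, where $I=D_i(\bar P)$ (Csiszár 1998). It therefore suffices to bound $I$ from below when an error occurs.

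In that case $D_j(R)\le I$ for some $j\ne i$ and some $R$. By (2.1) and the triangle inequality for $H$,
$$C(\bar P_i,R_j)\le I,\qquad H^2(R_h,\bar P_h)\le4I/\nu\quad\text{for all }h.\tag{2.9}$$
Lemma 3 now gives $C(\bar P_i,\bar P_j)\le[1+\varepsilon(\nu)]\gamma$ whenever $I<\gamma\le c$. It follows that
$$e(P)\ge\min\{c,\ C(P)/[1+\varepsilon(\nu)]\}.$$
Since $\log\nu=\log\lambda+O(1)$, the left side of (2.8) is at most the right side.

For the converse put $L=\log\lambda$. Let $B(u)$ be the Bernoulli distribution with parameter $u$ on two fixed points of $\mathcal X$. Take
$$P_1=B(1-e^{-c}),\qquad P_2=B(0),$$
and let any remaining classes be point masses at other points. Then $C(P)=c$.

Obtain $R$ by replacing $P_2$ with $R_2=B(p)$, where $p=1/(\lambda L)$. For large $\lambda$ we have $C(R)\le K(R_2,P_1)\le c$. With $t=(\log L)/L$ we also have $\rho_t(P_1,R_2)\le e^{-c(1-t)}+1/L$. Hence
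$$C(R)=c-O((\log L)/L).$$

Suppose that a procedure with budget $\lambda$ attains the fraction $\xi$. We may assume $\xi\ge1-2(\log L)/L$, since otherwise there is nothing to prove. Let $Q=B(q)$ with $q=(1-L^{-1/2})c/L$. For large $\lambda$,
$$K(Q,R_2)+2\lambda K(P_2,R_2)=c(1-L^{-1/2})+O(1/L)<\xi C(R).$$
By Lemma 1, $\Pr_{Q,P}(\delta\ne2,\ N\le2\lambda n)\to0$.

Because training is in advance, Markov's inequality gives $\Pr_{Q,P}(N\le2\lambda n)\ge1/3$ for large $n$. Thus $\Pr_{Q,P}(\delta\ne1,\ N\le2\lambda n)$ does not tend to zero. Lemma 1, applied with $P$ in place of $R$, now forces
$$\xi c\le K(Q,P_1)=c-q\Big[\log\frac{e^c-1}{q}+1\Big]+O(q^2)=c\Big[1-\frac{\log(\kappa L)+1+o(1)}{L}\Big].$$
This proves (2.8). The last assertion follows by inversion, as $\xi(\lambda,c)$ is nondecreasing in $\lambda$. ∎

The slow rate in (2.8) disappears when the target exponent is specified beforehand.

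**Theorem 5.** Fix $0<c<\infty$. There is a constant $b=b(c,m)$ such that, for all large $\lambda$, some procedure trained in advance with $N\le\lambda n$ satisfies
$$e(P)\ge c-b\lambda^{-1/2}\quad\text{whenever }C(P)\ge c.$$

*Proof.* Modify $\hat\delta$ by minimizing $D_j(R)$, to within $1/n$, only over tuples with $C(R)\ge c-1/\lambda$. If $C(P)\ge c$, these include $\bar P$ for large $n$. When an error occurs, (2.9) therefore holds with $I+1/n$ in place of $I$. If $I\le c$, Lemma 4 applied to $(\bar P_i,\bar P_j)$ and $(R_i,R_j)$ yields
$$e^{-I-1/n}\le e^{-c+1/\lambda}+18[(c+1)/\nu]^{1/2}.$$
So in every case $I\ge c-b\lambda^{-1/2}-1/n$. The counting argument of Theorem 4 completes the proof. ∎

## 3. DISCUSSION

The constant one in Theorems 1 and 2 has a simple explanation. By (2.5), it is at least as unlikely, on the exponential scale, that equally long samples from two different classes look alike as that the Bayes rule errs. So one matching sample is enough to confirm a guess. A shorter sample is not enough, since it may have missed the bulk of its own distribution with a probability larger than the Bayes error.

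Precise knowledge of the distributions is needed only for ambiguous samples, and these are rare. Training on demand pays for that knowledge only when it is needed. Theorems 3 and 4 allow sequential training, so the gain comes from seeing $\underline x$ first. The contrast recalls that between the impossibility theorem of Dantzig (1940) and the two-stage procedure of Stein (1945). Tchamkerten and Telatar (2006) found a related cost of preliminary training in communication with feedback.

All results concern fixed $P$ as $n\to\infty$, and no uniformity in $P$ is asserted. The third stage of $\delta_a$ is very large, although its contribution to $EN$ vanishes. Some such stage is unavoidable, since the proof of Theorem 3 shows that no adaptive procedure has $N\le\lambda n$ surely. In a restricted model the price can be less than one, and it is zero under Rukhin's condition. We do not claim that the order $\lambda^{-1/2}$ in Theorem 5 is best possible.

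## 4. EXAMPLES

**1. Densities on $\mathbb R^d$.** Let $\mathcal A_k$ consist of the dyadic cubes of side $2^{-l}$ in $[-2^l,2^l)^d$ and the complement of that box. Here $l$ is as large as the limit of $2^k$ cells allows, and for small $k$ the partition is trivial. Suppose that the $P_i$ are mutually absolutely continuous, with Lebesgue densities $p_i$ such that for some $b>0$
$$\int|p_i(x+h)-p_i(x)|\,dx=O(|h|^b),\qquad\int|x|^bp_i(x)\,dx<\infty .$$

Average $p_i$ over the cubes and set it to zero outside the box. This gives $q_i$ with $\|p_i-q_i\|_1=O(2^{-bl})$. The function $u=q_i/\sum_jq_j$, with $0/0=0$, is constant on cells and satisfies
$$\int|f_i-u|\,d\mu\le2\sum_j\|p_j-q_j\|_1 .$$
The conditional expectation $f_{ik}$ is at most twice as far from $f_i$ as $u$ is, so $P$ is regular. Thus an expected $n+o(1)$ training observations give the Bayes error up to a factor $1+o(1)$, in any dimension and without knowledge of $b$.

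**2. Two normal means.** Let the classes be normal with unit variance and unknown means at distance $\Delta$, so that $C(P)=\Delta^2/8$. Draw $\lambda n/2$ observations from each in advance, and choose the training mean nearer to $\bar x$. An error occurs when exactly one of the independent variables $\bar x-(\bar y_1+\bar y_2)/2$ and $\bar y_2-\bar y_1$ has the wrong sign. Hence
$$e(P)=\min\Big[\frac{\lambda}{1+\lambda},\ \lambda\Big]\frac{\Delta^2}{8}=\frac{\lambda}{1+\lambda}\,C(P).$$
In this model $\lambda=9$ gives 90 percent of the Bayes exponent.

**3. Two coins.** Take $P=(B(1/2),B(0))$, $R=(B(1/2),B(10^{-20}))$, $Q=B(.0132)$ and $\lambda=10^{17}$. Then $C(P)=\log2$ and $C(R)=.6150\ldots$, while
$$K(Q,P_1)<.623<.9\,C(P),\qquad K(Q,R_2)+2\lambda K(P_2,R_2)<.540<.9\,C(R).$$
By Lemma 1, a procedure attaining 90 percent of the Bayes exponent at both $P$ and $R$ has $\Pr_{Q,P}(N\le2\lambda n)\to0$. So an expected $10^{17}n$ tosses made in advance cannot secure 90 percent for all pairs of coins. An expected $n+o(1)$ tosses made on demand secure the whole exponent.

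## APPENDIX

The first lemma is the change of measure customary in sequential analysis (compare Chernoff 1959).

**Lemma 1.** If $K(Q,R_i)+\lambda\max_jK(P_j,R_j)<e(R)$, then
$$\Pr\nolimits_{Q,P}(\delta\ne i,\ N\le\lambda n)\to0 .$$

*Proof.* Choose $a$ strictly between the two sides of the hypothesis. Let $N_j$ be the number of observations $y_{jr}$ read from stream $j$. The log likelihood ratio of the observed data under $\Pr_{Q,P}$ and $\Pr_{R_i,R}$ is
$$Z=\sum_{r\le n}\log\frac{dQ}{dR_i}(x_r)+\sum_j\sum_{r\le N_j}\log\frac{dP_j}{dR_j}(y_{jr}).$$
By the strong law, the partial sums of at most $\lambda n$ terms in each stream differ from their means by $o(n)$, uniformly in the number of terms. Hence $\Pr_{Q,P}(Z>na,\ N\le\lambda n)\to0$. Also
$$\Pr\nolimits_{Q,P}(\delta\ne i,\ N\le\lambda n,\ Z\le na)\le e^{na}P_e(R)/\pi_i\to0.\qquad∎$$

**Lemma 2.** Stage 3 of $\delta_a$, used alone, has $e(P)=C(P)$ for all $P$. For regular $P$ its error probability is $(1+o(1))P_e^*(P)$.

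*Proof.* Apply Hoeffding's inequality to every union of cells. This gives
$$\sum_{A\in\mathcal A_k}|T_i(A)-P_i(A)|\le2^{1-k}\quad\text{for all }i,$$
except with probability at most $m\exp(-2^k)$. As $2^k/n\to\infty$, the exception is negligible for both assertions. We condition on training data satisfying these inequalities. All estimates below are uniform over such data.

Since $\hat f_i\sum_jT_j(A)=T_i(A)$ on $A$,
$$\int|\hat f_i-f_{ik}|\,d\mu\le(m+1)2^{1-k}.\tag{A.1}$$
Fix $i\ne j$ and $0<t<1$, and put $W=(g_j/g_i)^t$. By Markov's inequality, the decision $j$ has probability at most $(\pi_j/\pi_i)^t(\int f_iW\,d\mu)^n$ under class $i$. Since $\sigma\le g_i,g_j\le2$, every function $f\ge0$ satisfies
$$fW\le g_i^{1-t}g_j^t+2|f-\hat f_i|/\sigma.\tag{A.2}$$

As $W$ is constant on cells, $\int f_iW\,d\mu=\int f_{ik}W\,d\mu$. Use (A.2) with $f=f_{ik}$. By (A.1) the integral of its last term tends to zero. By (A.1) and (2.3), $g_i\to f_i$ and $g_j\to f_j$ in $L^1(\mu)$. Therefore
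$$\limsup\int f_iW\,d\mu\le\rho_t(P_i,P_j).$$
Since $t$ is arbitrary, the first assertion follows.

Now let $P$ be regular. Take $t$ optimal for the pair $(i,j)$, and write $\rho=\rho_t(P_i,P_j)$. Let $Q$ be the Chernoff distribution of the pair and $S_n=\sum_r\log(f_j/f_i)(x_r)$. Then
$$P_e^*(P)\ge\min(\pi_i,\pi_j)\,\rho^nE_Qe^{-|S_n|}\ge b\,\rho^nn^{-1/2}\tag{A.3}$$
for some $b>0$ and all large $n$. Indeed, by the Berry–Esseen theorem, $S_n$ falls in a sufficiently long fixed interval about zero with probability at least a constant times $n^{-1/2}$.

By (2.4) and (A.1), $\int|\hat f_h-f_h|\,d\mu\le\sigma^2$ for all $h$ and large $n$. Define
$$G=\{f_h\ge\sqrt\sigma\ \text{ and }\ |\hat f_h-f_h|\le\sigma\ \text{ for }h=i,j\}.$$
On $G$ we have $1\le g_h/f_h\le1+2\sqrt\sigma$ for $h=i,j$. The set where one of the two estimation errors exceeds $\sigma$ has $\mu$-measure at most $2\sigma$. On the rest of $G^c$, one of $g_i,g_j$ is at most $3\sqrt\sigma$. With $a=\min(t,1-t)/2$, inequality (A.2) for $f=f_i$ therefore gives
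$$\int_{G^c}f_iW\,d\mu=O(\sigma^a),\qquad\int f_iW\,d\mu\le\rho\,[1+O(\sigma^a)].$$
Under class $i$, Markov's inequality and a union bound now give
$$\Pr(\delta=j,\ \underline x\notin G^n)\le O(n\sigma^a)\,\rho^{n-1}[1+O(\sigma^a)]^{n-1}=o(P_e^*(P)).\tag{A.4}$$
The last step uses (A.3) and the fact that $\sigma$ decreases faster than every power of $n$.

Put $L_h=\pi_h\prod_rf_h(x_r)$, and let $\delta^*$ be the Bayes rule. The excess of the error probability over $P_e^*(P)$ is
$$\sum_{i\ne j}\int_{\{\delta^*=i,\ \delta=j\}}(L_i-L_j)\,d\mu^n .$$
In the $(i,j)$ term, the part outside $G^n$ is covered by (A.4). On $G^n$ the decision $j$ implies $L_i\le(1+2\sqrt\sigma)^nL_j=(1+o(1))L_j$. Since
$$\sum_{i\ne j}\int_{\{\delta^*=i\}}L_j\,d\mu^n=P_e^*(P),$$
the excess is $o(P_e^*(P))$. ∎

The next lemma bounds the change of Chernoff information under a small Hellinger perturbation.

**Lemma 3.** Fix $0<c<\infty$, and put $\kappa=(e^c-1)/c$ and $L=\log\lambda$. There is a function
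$$\varepsilon(\lambda)=[\log(\kappa L)+1+o(1)]/L$$
such that, for all large $\lambda$, all $0<\gamma\le c$, and all distributions $F,R,S$ on any common space,
$$C(F,R)\le\gamma\ \text{ and }\ H^2(R,S)\le4\gamma/\lambda\quad\text{imply}\quad C(F,S)\le[1+\varepsilon(\lambda)]\gamma .$$

*Proof.* All remainder terms below are uniform in $\gamma,F,R,S$. Put $w=1-e^{-\gamma}$, $H=H(R,S)$ and $\theta=\lambda^{-1/4}$. As $w\ge\gamma/(1+c)$,
$$H^2\le4(1+c)w/\lambda.\tag{A.5}$$
Let $a,x,y$ be the square roots of the densities of $F,R,S$, and let $d=|x-y|$. For $0<t<1$ define, at each sample point,
$$\varphi_t(z)=(1-t)a^2+tz^2-a^{2-2t}z^{2t}\ge0 .$$
Then $\int\varphi_t(x)=1-\rho_t(F,R)\le w$ and $\int\varphi_t(y)=1-\rho_t(F,S)$. The case $t=1/2$ gives $\int(x-a)^2\le2w$.

Let $B=\{y<\theta a\}$ and $b=F(B)$. We first show that
$$b\le(1+o(1))w.\tag{A.6}$$
By the triangle inequality, $\sqrt{R(B)}\le\theta\sqrt b+H$. If $b>w$, then (A.5) gives $R(B)=O(b\lambda^{-1/2})$. With $t=L^{-1/2}$, Hölder's inequality then yields
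$$w\ge\int_B\varphi_t(x)\ge(1-t)b-b^{1-t}R(B)^t=(1-o(1))b,$$
which proves (A.6).

Next we compare $\varphi_t(y)$ with $\varphi_t(x)$. The derivative is $\varphi_t'(z)=2tz[1-(a/z)^{2-2t}]$. For $z>0$ with $z\ge\theta a$,
$$|\varphi_t'(z)|\le2|z^2-a^2|/z\le4|z-a|/\theta .$$
For $0<z<\theta a$ we have $0\le-\varphi_t'(z)\le2ta^{2-2t}z^{2t-1}$. This second range contributes positively to $\varphi_t(y)-\varphi_t(x)$ only on $B$. Integrating from $x$ to $y$ gives
$$\varphi_t(y)-\varphi_t(x)\le\frac4\theta(|x-a|+d)\,d+1_B\cdot\begin{cases}a^{2-2t}d^{2t},&t\le1/2,\\ 2ad,&t>1/2.\end{cases}\tag{A.7}$$

The first term on the right has integral at most $4\theta^{-1}(\sqrt{2w}+H)H=O(w\lambda^{-1/4})$. For $t>1/2$ the second has integral at most $2\sqrt b\,H=O(w\lambda^{-1/2})$. Put $\eta=\log(\kappa L)/L$. For $\eta\le t\le1/2$, Hölder's inequality, (A.5) and (A.6) bound the integral of the second term by
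$$b^{1-t}H^{2t}\le(1+o(1))\,w\,[4(1+c)/\lambda]^{\eta}=(1+o(1))\frac{w}{\kappa L}.$$

Since $e^\gamma w=e^\gamma-1\le\kappa\gamma$, integration of (A.7) shows that, uniformly for $\eta\le t<1$,
$$\rho_t(F,S)\ge e^{-\gamma}\,[1-(1+o(1))\gamma/L].$$
On this range, therefore, $-\log\rho_t(F,S)\le\gamma[1+(1+o(1))/L]$. For $t<\eta$, (2.2) gives $-\log\rho_t(F,S)\le-\log\rho_\eta(F,S)/(1-\eta)$. Thus
$$C(F,S)\le\gamma\,\frac{1+(1+o(1))/L}{1-\eta}.$$
The lemma follows because $\eta^2=o(1/L)$. ∎

**Lemma 4.** Suppose that $C(F_1,F_2)\ge c$, $C(G_1,G_2)\ge c$, and $H(F_i,G_i)\le h$ for $i=1,2$. Then
$$e^{-C(F_1,G_2)}\le e^{-c}+9h .$$

*Proof.* For $1/2\le t<1$ and densities $u,v$,
$$|u^t-v^t|\le2(u+v)^{t-1/2}\,|\sqrt u-\sqrt v|.$$
By the Cauchy–Schwarz and Hölder inequalities, moving the second argument of $\rho_t$ through Hellinger distance $h$ therefore changes $\rho_t$ by at most $3h$. The same is true of the first argument when $t\le1/2$.

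Let $r>e^{-c}$, and choose $s,t$ with $\rho_s(F_1,F_2)<r$ and $\rho_t(G_1,G_2)<r$. If $s\ge1/2$, then $\rho_s(F_1,G_2)<r+3h$. If $t\le1/2$, then $\rho_t(F_1,G_2)<r+3h$.

In the remaining case $s<1/2<t$, and both $\rho_s(G_1,F_2)$ and $\rho_t(G_1,F_2)$ are less than $r+3h$. By convexity in the index, so is $\rho_{1/2}(G_1,F_2)$. Replacing both arguments gives $\rho_{1/2}(F_1,G_2)<r+9h$. Now let $r\downarrow e^{-c}$. ∎

## REFERENCES

BELL, M., and KOCHMAN, Y. (2020), "On Universality and Training in Binary Hypothesis Testing," arXiv:2004.01744.

BOROUMAND, P., and GUILLÉN I FÀBREGAS, A. (2024), "Universal Neyman–Pearson Classification With a Partially Known Hypothesis," *Information and Inference*, 13, iaae010.

CHERNOFF, H. (1952), "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations," *Annals of Mathematical Statistics*, 23, 493–507.

CHERNOFF, H. (1959), "Sequential Design of Experiments," *Annals of Mathematical Statistics*, 30, 755–770.

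CSISZÁR, I. (1998), "The Method of Types," *IEEE Transactions on Information Theory*, 44, 2505–2523.

DANTZIG, G. B. (1940), "On the Non-Existence of Tests of 'Student's' Hypothesis Having Power Functions Independent of σ," *Annals of Mathematical Statistics*, 11, 186–192.

FEDER, M., and MERHAV, N. (2002), "Universal Composite Hypothesis Testing: A Competitive Minimax Approach," *IEEE Transactions on Information Theory*, 48, 1504–1517.

GUTMAN, M. (1989), "Asymptotically Optimal Classification for Multiple Tests With Empirically Observed Statistics," *IEEE Transactions on Information Theory*, 35, 401–408.

HAGHIFAM, M., TAN, V. Y. F., and KHISTI, A. (2021), "Sequential Classification With Empirically Observed Statistics," *IEEE Transactions on Information Theory*, 67, 3095–3113.

KRAFFT, O., and PURI, M. L. (1974), "The Asymptotic Behavior of the Minimax Risk for Multiple Decision Problems," *Sankhyā*, 36, 1–12.

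LI, C.-F., and WANG, I-H. (2025), "A Unified Study on Sequentiality in Universal Classification With Empirically Observed Statistics," *IEEE Transactions on Information Theory*, 71.

LIESE, F., and MIESCKE, K. J. (1999), "Exponential Rates for the Error Probabilities in Selection Procedures," *Kybernetika*, 35, 309–332.

MASSART, P. (1990), "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *Annals of Probability*, 18, 1269–1283.

MERHAV, N., and ZIV, J. (1991), "A Bayesian Approach for Classification of Markov Sources," *IEEE Transactions on Information Theory*, 37, 1067–1071.

RUKHIN, A. L. (1982), "Adaptive Procedures in Multiple Decision Problems and Hypothesis Testing," *Annals of Statistics*, 10, 1148–1162.

RUKHIN, A. L. (1983), "Adaptive Classification Procedures," Technical Report 82-34 (revised), Department of Statistics, Purdue University.

STEIN, C. (1945), "A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance," *Annals of Mathematical Statistics*, 16, 243–258.

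STEIN, C. (1956), "Efficient Nonparametric Testing and Estimation," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1, 187–196.

TCHAMKERTEN, A., and TELATAR, İ. E. (2006), "On the Use of Training Sequences for Channel Estimation," *IEEE Transactions on Information Theory*, 52, 1171–1176.

YAMAMOTO, H., and ITOH, K. (1979), "Asymptotic Performance of a Modified Schalkwijk–Barron Scheme for Channels With Noiseless Feedback," *IEEE Transactions on Information Theory*, 25, 729–733.

ZHU, S., CHEN, B., CHEN, Z., and YANG, P. (2021), "Asymptotically Optimal One- and Two-Sample Testing With Kernels," *IEEE Transactions on Information Theory*, 67, 2074–2092.

ZIV, J. (1988), "On Classification With Empirically Observed Statistics and Universal Data Compression," *IEEE Transactions on Information Theory*, 34, 278–286.
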